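# A Short Pathwise Proof for Adaptive Joint Policy Testing in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ariu (2026) proved that their algorithm PT-ACE($\mu$) determines the signs of finitely many policy values from one trajectory, errs with probability at most $\delta$, and satisfies

$$\limsup_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}\le(1+c(\mu,p))\,T^\star(p),\qquad c(\mu,p)\to0\ \text{ as }\mu\downarrow0 .$$

We give a short, self-contained proof for the unchanged algorithm. One martingale shows that every state-action pair is visited at a linear rate. This bounds $\tau_\delta/\log(1/\delta)$ by an integrable random variable, so the sharp constant is needed only almost surely, where it follows by taking limit points. The proof uses no mixing estimate, Poisson equation, or frontier duality. It also removes the aperiodicity assumption, admits more floors $\mu$, and gives a smaller $c(\mu,p)$.

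## 1. Introduction

In joint policy testing, a learner explores an unknown Markov decision process (MDP) along one trajectory and must decide which of $J$ given policies have positive value. At error level $\delta$, this asymptotically takes at least $T^\star(p)\log(1/\delta)$ transitions on average, where $p$ is the transition kernel. The algorithm PT-ACE($\mu$) of Wang and Ariu (2026) approaches this bound. Its exchange layer learns an allocation whose coordinates are at least $\mu$, its navigation layer plays the corresponding policy, and its stopping layer certifies the signs.

The original proof of this guarantee (their Theorem 3.7) occupies their Appendices F–J. It bounds the error of each layer by a deterministic remainder, uniformly over a window of rounds and on an event of quantified probability. These bounds are then combined into a tail estimate for the stopping time.

Our starting point is that the floor alone makes the stopping time of order $\log(1/\delta)$, up to an integrable error, whatever the exchange layer learns. Fatou's lemma then reduces the theorem to a statement about individual trajectories, for which no rate of convergence is needed.

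**Contributions.** First, we prove the sample-complexity bound from a single concentration estimate, Azuma's inequality for the transition counts. It gives linear visit counts, consistency of the empirical kernel, and the input to navigation.

Second, we replace the ergodic theory of non-homogeneous chains by uniqueness of the stationary distribution. On a long block of rounds, the visit frequencies and the target allocation solve the same linear equation in the limit, so they agree.

Third, we dispense with the continuity and sensitivity analysis of the testing frontier. One compactness argument gives both the crude and the sharp stopping bound. An explicit mixture of two kernels replaces the imported duality theorem.

**Scope of the upper bound.** The algorithm and the accuracy requirements on its two numerical routines are those of Wang and Ariu (2026). As in their theorem, these requirements are hypotheses. We invoke none of their lemmas. Let $\underline\alpha_p$ be the smallest stationary state-action probability under the uniform policy. The two statements compare as follows.

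| | Wang and Ariu (2026) | Theorem 3.6 below |
|---|---|---|
| Uniform-policy chain | irreducible and aperiodic | irreducible |
| Admissible floors | $0<\mu\le\underline\alpha_p/4$ | $0<\mu<\underline\alpha_p$ |
| $c(\mu,p)$ | $2\mu/(\underline\alpha_p-2\mu)$ | $\mu/(\underline\alpha_p-\mu)$ |

### 1.1. Related work

**Policy testing.** The closest work is Wang and Ariu (2026), which contains the only earlier proof of the theorem known to us. We keep three of its ideas: mixing an optimal allocation with the uniform-policy occupancy, moving the comparator with the empirical kernel, and bounding the cuts through the floor. Our Appendix D condenses their regret calculation. The stopping rule is due to Ariu et al. (2025), who also show that strict and closed alternatives give the same frontier. Our proof of that fact combines their view of a kernel as a policy with the classical convexity of discounted occupancies (Puterman, 1994).

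**Navigation and state-action frequencies.** Al Marjani et al. (2021) analyze navigation through an ergodic theorem for non-homogeneous chains. Wang and Ariu (2026) use Poisson equations, following Fort et al. (2011). Our argument is closer to the older observation that empirical frequencies asymptotically satisfy the balance equations (Altman and Shwartz, 1991; Mannor and Tsitsiklis, 2005), which we apply block by block. Recent first-order optimality results for other models include Sethi et al. (2026), on uncontrolled chains, and Kone and Jamieson (2026), on episodic MDPs.

**Pure exploration.** Garivier and Kaufmann (2016) give a short almost-sure bound for best-arm identification and a separate, longer analysis in expectation. Almost-sure convergence alone does not control expected costs (Qin and Russo, 2024). Closing this gap by uniform integrability is standard in renewal theory (Gut, 2009). Ménard (2019) uses mirror ascent as a sampling rule, and the one-step inequality we need is standard (Beck and Teboulle, 2003). Convergence to a convex set of allocations appears in Degenne and Koolen (2019). The confidence threshold is that of Jonsson et al. (2020) and Al Marjani and Proutiere (2021), and we include the usual mixture proof of its validity.

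## 2. Problem setup and lower bound

Let $\mathcal S$ and $\mathcal A$ be finite, $\mathcal Z=\mathcal S\times\mathcal A$ and $d=|\mathcal Z|$. The set of kernels is $\mathcal P=\Delta(\mathcal S)^{\mathcal Z}$, and an allocation is an element of $\Delta(\mathcal Z)$. Distributions are row vectors. A vector or kernel is *positive* if all its entries are positive. The norm $\|\cdot\|$ is the largest absolute entry, and $\operatorname{dist}$ refers to this norm.

The discount $\gamma\in(0,1)$, reward $r$, initial law $\rho$ and policies $\pi^{(1)},\dots,\pi^{(J)}$ are known. Put $r^{(j)}(s)=\sum_a\pi^{(j)}(a|s)r(s,a)$ and $q^{(j)}(s,y)=\sum_a\pi^{(j)}(a|s)q(y|s,a)$. The value of policy $j$ under $q$ is

$$V_{q,j}=\rho\,(I-\gamma q^{(j)})^{-1}r^{(j)},$$

which is continuous in $q$. Let $\mathcal P_{\rm test}$ be the set of kernels whose $J$ values are all nonzero. A strategy observes pairs $Z_t=(s_t,a_t)$, with $s_{t+1}\sim p(\cdot|Z_t)$, stops at a time $\tau$, and outputs $J$ signs. We write $N_z(t)=\#\{u<t:Z_u=z\}$.

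**Definition 2.1 ($\delta$-PC).** A strategy is $\delta$-PC if, under every $p\in\mathcal P_{\rm test}$, the probability that it stops with an output other than $(\operatorname{sign}V_{p,j})_j$ is at most $\delta$.

### 2.1. Nontriviality and alternatives

**Assumption 2.2 (Nontriviality).** The law $\rho$ is positive, and for every $j$,

$$\rho r^{(j)}+\tfrac{\gamma}{1-\gamma}\min_s r^{(j)}(s)<0<\rho r^{(j)}+\tfrac{\gamma}{1-\gamma}\max_s r^{(j)}(s).$$

This assumption holds throughout. Each of the two bounds is the value under a kernel that sends every pair to one fixed state. Hence $q\mapsto V_{q,j}$ takes both signs. Define

$$h(p,q)=\min_jV_{p,j}V_{q,j},\qquad \mathrm{Alt}(p)=\{q:h(p,q)<0\},\qquad \mathrm{Alt}^{\le}(p)=\{q:h(p,q)\le0\}.$$

The first set is open in $\mathcal P$ and the second is compact. Let $\mathrm{Alt}^\circ(p)$ consist of the positive kernels in $\mathrm{Alt}(p)\cap\mathcal P_{\rm test}$.

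### 2.2. Occupancies and characteristic time

Write $\mathrm{KL}_z(p,q)=\mathrm{KL}(p(\cdot|z)\,\|\,q(\cdot|z))$ and, with $0\cdot\infty=0$,

$$\Phi(p;w,q)=\sum_zw_z\mathrm{KL}_z(p,q),\qquad F_p(w)=\inf_{q\in\mathrm{Alt}(p)}\Phi(p;w,q).$$

The function $\Phi$ is jointly lower semicontinuous. As a function of $q$ alone, it is continuous into $[0,\infty]$. For fixed positive $q$, it is finite and continuous in $(p,w)$.

The stationary occupancies and the characteristic time are given by

$$\Sigma_p=\Big\{w\in\Delta(\mathcal Z):\sum_aw_{ya}=\sum_zw_zp(y|z)\ \ \forall y\Big\},\qquad \frac1{T^\star(p)}=\max_{w\in\Sigma_p}F_p(w).$$

**Lemma 2.3 (Approximation of alternatives).** *For $p\in\mathcal P_{\rm test}$, the set $\mathrm{Alt}^\circ(p)$ is nonempty, and for every allocation $w$,*

$$F_p(w)=\inf_{q\in\mathrm{Alt}^\circ(p)}\Phi(p;w,q)=\inf_{q\in\mathrm{Alt}^{\le}(p)}\Phi(p;w,q).$$

The proof is in Appendix A. Thus $F_p$ is an infimum of finite nonnegative linear functions. It is therefore finite, concave and upper semicontinuous, and the maximum above is attained.

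### 2.3. Lower bound

**Theorem 2.4 (Wang and Ariu, 2026).** *For $p\in\mathcal P_{\rm test}$, every family of $\delta$-PC strategies satisfies $\liminf_{\delta\downarrow0}\mathbb E_p[\tau]/\log(1/\delta)\ge T^\star(p)$.*

The upper bound does not depend on this result. Appendix B gives the standard argument for completeness.

## 3. PT-ACE($\mu$): a pathwise analysis

### 3.1. The algorithm

Let $K_\mu=\{w\in\Delta(\mathcal Z):\min_zw_z\ge\mu\}$. A positive allocation $x$ and a kernel $q$ define a transition matrix on $\mathcal Z$:

$$P^x_q\big(z,(y,a)\big)=q(y|z)\,\frac{x_{ya}}{\sum_bx_{yb}}.$$

Direct substitution shows that

$$x\in\Sigma_q\ \Longrightarrow\ xP_q^x=x,\qquad\text{and every stationary law of }P^x_q\text{ lies in }\Sigma_q.\tag{1}$$

Let $\hat w(t)=N(t)/t$. Let $\hat p_t$ be the empirical kernel after $t$ transitions, with arbitrary unvisited rows. Put

$$\theta_t=(t\vee1)^{-1/4},\qquad\bar p_t=(1-\theta_t)\hat p_t+\theta_t\mathrm{Unif}_{\mathcal S},\qquad D_t=\Sigma_{\bar p_t}\cap K_\mu .$$

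**Algorithm 1 (PT-ACE($\mu$)).** Start from $x_0=\bar x_0\in K_\mu$, $G_0>0$ and $A_0=0$. Draw $s_0\sim\rho$, and draw $a_0$ with probabilities proportional to $x_0(s_0,\cdot)$. The cut $g_t$ of round $t$ determines

$$G_{t+1}=G_t+\|g_t\|^2,\qquad\eta_t=G_{t+1}^{-1/2},\qquad A_{t+1}=A_t+\eta_t .$$

Round $t=0,1,\dots$ has four steps.

1. *Test.* If the test described below passes, stop and output the signs under $\hat p_t$.
2. *Navigate.* Draw $Z_{t+1}\sim P_t(Z_t,\cdot)$, where $P_t=P_p^{\bar x_t}$.
3. *Exchange.* If $D_t$ or $D_{t+1}$ is empty, skip the update by setting $g_t=0$ and $x_{t+1}=x_t$. Otherwise, first reanchor $x_t$ to a point of $D_t$ if $x_t\notin D_t$. Then obtain $q_t$ from the cut routine, and set $g_t=(\mathrm{KL}_z(\bar p_t,q_t))_z$ and
$$y_{t+1}=\arg\max_{x\in D_t}\{\eta_t\langle g_t,x\rangle-\mathrm{KL}(x\|x_t)\},\qquad x_{t+1}=\arg\min_{x\in D_{t+1}}\mathrm{KL}(x\|y_{t+1}).$$
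4. *Average.* Set $\bar x_{t+1}=\bar x_t+(\eta_t/A_{t+1})(x_{t+1}-\bar x_t)$.

All iterates stay in $K_\mu$, and $\eta_t$ is nonincreasing. The two routines have deterministic tolerances $\xi_t^{\rm cut}\to0$ and $\xi^{\rm stop}_t\to0$.

**The cut routine.** This routine selects the best of $J$ certified policywise witnesses (Wang and Ariu, 2026, Appendix E). Its output satisfies

$$q_t\in\mathrm{Alt}^\le(\bar p_t),\qquad\Phi(\bar p_t;x_t,q_t)\le\inf_{q\in\mathrm{Alt}^\le(\bar p_t)}\Phi(\bar p_t;x_t,q)+\xi_t^{\rm cut}.\tag{2}$$

The set $\mathrm{Alt}^\le(\bar p_t)$ contains a positive kernel: either Lemma 2.3 applies, or the set is all of $\mathcal P$. Since $x_t$ is positive, every $g_t$ is finite.

**The test.** With $m=|\mathcal S|-1$, which is at least $1$ by Assumption 2.2, put

$$\beta(t,\delta)=\log\frac1\delta+m\sum_z\log\Big(e\Big[1+\frac{N_z(t)}m\Big]\Big),\qquad \mathcal Q_t=\Big\{q:\Phi(\hat p_t;\hat w(t),q)\le\frac{\beta(t,\delta)}t\Big\}.$$

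The test is run when every pair has been visited and $\hat p_t\in\mathcal P_{\rm test}$. For each $j$ it computes a lower bound on $\inf_{q\in\mathcal Q_t}V_{\hat p_t,j}V_{q,j}$ with error at most $\xi_t^{\rm stop}$. It passes if all $J$ lower bounds are positive.

Let $u_t=\inf_{q\in\mathcal Q_t}h(\hat p_t,q)$. Since $\hat p_t\in\mathcal Q_t$, the inequality $u_t>0$ forces $\hat p_t\in\mathcal P_{\rm test}$. Consequently,

$$\hat w(t)\text{ is positive and }u_t>\xi_t^{\rm stop}\quad\Longrightarrow\quad\text{the test passes}\quad\Longrightarrow\quad u_t>0.\tag{3}$$

Only the test involves $\delta$. We may therefore run steps 2–4 forever and define $\tau_\delta$ as the first round in which the test at level $\delta$ passes. All the $\tau_\delta$ are then defined on one trajectory.

### 3.2. Linear coverage

In Propositions 3.2–3.5, the kernel $p\in\mathcal P_{\rm test}$ is fixed and satisfies the following condition.

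**Assumption 3.1 (Irreducibility).** The matrix $P_p^x$ is irreducible when $x$ is uniform.

Let $\alpha_p$ be the stationary law of that matrix, and let $\underline\alpha_p=\min_z\alpha_p(z)>0$. All matrices $P_p^x$ with $x$ positive have the same zero entries, so all are irreducible. Define the centered transition counts

$$M_t(z,z')=\sum_{u<t}\mathbf 1\{Z_u=z\}\big(\mathbf 1\{Z_{u+1}=z'\}-P_u(z,z')\big).$$

**Proposition 3.2 (Coverage).** *There are deterministic constants $\kappa,C>0$ and a random time $T_0$ with $\mathbb E_p[T_0]<\infty$ such that, for all $t\ge T_0$,*

$$\|M_t\|\le t^{2/3},\qquad\hat w(t)\in K_\kappa,\qquad\|\hat p_t-p\|\le Ct^{-1/3}.$$

The proof is in Appendix C. The next three propositions are deterministic.

### 3.3. Limit points of the exchange layer

**Proposition 3.3 (Exchange).** *Let $w\in\Sigma_p$ satisfy $\min_zw_z>\mu$. On every trajectory with $T_0<\infty$, all limit points of $(\bar x_t)$ lie in the compact convex set*

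$$W_w=\{x\in\Sigma_p\cap K_\mu:F_p(x)\ge F_p(w)\}.$$

The proof, in Appendix D, compares the cuts with one fixed positive alternative at a time.

### 3.4. Realizing the limit allocations

**Proposition 3.4 (Navigation).** *Consider a trajectory with $T_0<\infty$. If a compact convex set $W\subseteq\Sigma_p\cap K_\mu$ contains all limit points of $(\bar x_t)$, then $\operatorname{dist}(\hat w(t),W)\to0$.*

The proof is in Appendix E. Neither $\bar x_t$ nor $\hat w(t)$ needs to converge.

### 3.5. A sufficient condition for stopping

**Proposition 3.5 (Stopping).** *Let $W$ be a nonempty compact set of positive allocations. Then $f=\inf_WF_p$ is positive. For each $\lambda>1/f$ there are deterministic $\varepsilon>0$ and $t_1$, independent of $\delta$, such that the test passes whenever*

$$t\ge\max\{t_1,\lambda\log(1/\delta)\},\qquad\|\hat p_t-p\|\le\varepsilon,\qquad\operatorname{dist}(\hat w(t),W)\le\varepsilon .$$

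The proof is in Appendix F.

### 3.6. Main guarantee

**Theorem 3.6 (Upper bound for PT-ACE($\mu$)).** *Under Assumption 2.2, run Algorithm 1 with routines that satisfy (2) and (3) for deterministic tolerances tending to zero. Then the algorithm is $\delta$-PC. If $p\in\mathcal P_{\rm test}$ satisfies Assumption 3.1 and $0<\mu<\underline\alpha_p$, then $\mathbb E_p[\tau_\delta]<\infty$ for all $\delta\in(0,1)$, and*

$$\limsup_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}\le(1+c(\mu,p))\,T^\star(p),\qquad c(\mu,p)=\frac{\mu}{\underline\alpha_p-\mu}.$$

*In particular, the bound tends to $T^\star(p)$ as $\mu\downarrow0$, matching Theorem 2.4.*

The proof, in Appendix G, applies Proposition 3.5 twice. The set $K_\kappa$ gives an integrable bound on $\tau_\delta/\log(1/\delta)$, and the set $W_w$ gives the almost-sure constant.

## 4. Conclusion

The guarantee for PT-ACE($\mu$) rests on two separate facts. The floor makes the normalized stopping times uniformly integrable. The exchange and navigation layers determine the constant, and can be studied one trajectory at a time.

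**Limitations.** The compactness arguments give no explicit second-order term in $\delta$. As in the original theorem, the admissible floors depend on the unknown kernel, and the cost of the numerical routines is not analyzed.

**Future directions.** A floor that vanishes during the run would no longer guarantee linear coverage. Extending this proof to such an algorithm requires another source of uniform integrability.

## Appendix roadmap

Appendix A proves Lemma 2.3, and Appendix B proves the lower bound. Appendices C–F prove the four propositions, which Appendix G combines. Besides elementary analysis and Fatou's lemma, the upper bound uses four textbook facts.

- **Azuma.** A martingale started at $0$ with increments in $[-1,1]$ satisfies $\mathbb P(|X_t|>a)\le2e^{-a^2/(2t)}$.
- **Ville.** A nonnegative supermartingale started at $1$ reaches $1/\delta$ with probability at most $\delta$.
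- **Pinsker.** Probability vectors satisfy $\mathrm{KL}(y\|x)\ge\frac12\|y-x\|_1^2$.
- **Stationary laws.** For a finite irreducible stochastic matrix $P$, the solutions of $vP=v$ are the multiples of one positive probability vector.

## A. Approximation of alternatives

*Proof of Lemma 2.3.* Suppose that $V_{q,j}=0$, and let $q'$ be any kernel. Put $v=\rho(I-\gamma q^{(j)})^{-1}$ and define $v'$ from $q'$ in the same way. Both vectors are entrywise at least $\rho$, hence positive. For $\varepsilon\in(0,1)$ set

$$v_\varepsilon=(1-\varepsilon)v+\varepsilon v',\qquad q_\varepsilon(\cdot|s,a)=\frac{(1-\varepsilon)v(s)\,q(\cdot|s,a)+\varepsilon v'(s)\,q'(\cdot|s,a)}{v_\varepsilon(s)}.$$

Averaging the identity $v=\rho+\gamma vq^{(j)}$ with its analogue for $v'$ gives $v_\varepsilon=\rho+\gamma v_\varepsilon q_\varepsilon^{(j)}$. Hence $V_{q_\varepsilon,j}=v_\varepsilon r^{(j)}=\varepsilon V_{q',j}$, while $q_\varepsilon\to q$ as $\varepsilon\downarrow0$. By Assumption 2.2, we may choose $q'$ so that $V_{q',j}$ has either sign.

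It follows that $\mathrm{Alt}(p)$ is dense in $\mathrm{Alt}^\le(p)$, and that each open set $\{q:V_{q,j}\ne0\}$ is dense in $\mathcal P$. The positive kernels are also open and dense in $\mathcal P$. Intersecting these finitely many sets with the nonempty open set $\mathrm{Alt}(p)$ shows that $\mathrm{Alt}^\circ(p)$ is dense in $\mathrm{Alt}^\le(p)$. Continuity of $\Phi(p;w,\cdot)$ gives the equalities. ∎

## B. Proof of the lower bound

We use the standard change-of-measure inequality (Kaufmann et al., 2016; for MDP trajectories, Al Marjani et al., 2021). If a strategy is $\delta$-PC with $\delta<1/2$ and $\mathbb E_p[\tau]<\infty$, and $q\in\mathcal P_{\rm test}$ has a different sign vector from $p$, then

$$\sum_z\mathbb E_p[N_z(\tau)]\,\mathrm{KL}_z(p,q)\ge(1-2\delta)\log\frac{1-\delta}\delta.\tag{4}$$

Let $L$ be the lower limit in Theorem 2.4. We may assume that $L<\infty$, and take a sequence $\delta\downarrow0$ that attains it. Applying (4) to one $q\in\mathrm{Alt}^\circ(p)$ shows that $\mathbb E_p[\tau]\to\infty$. Along a subsequence, $\mathbb E_p[N(\tau)]/\mathbb E_p[\tau]$ converges to an allocation $\omega$.

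The number of visits to $y$ among $s_1,\dots,s_\tau$ has mean $\sum_z\mathbb E_p[N_z(\tau)]p(y|z)$, and it differs from $\sum_aN_{ya}(\tau)$ by at most one. Thus $\omega\in\Sigma_p$. By (4), $L\,\Phi(p;\omega,q)\ge1$ for all $q\in\mathrm{Alt}^\circ(p)$. Lemma 2.3 gives $L\,F_p(\omega)\ge1$, so $L\ge T^\star(p)$. ∎

## C. Concentration of the transition counts

*Proof of Proposition 3.2.* Each entry of $M_t$ is a martingale with increments in $[-1,1]$. Let $R$ be the supremum of the times $t$ with $\|M_t\|>t^{2/3}$, or $0$ if there are none. By Azuma's inequality,

$$\mathbb E_p[R]\le\sum_{t\ge1}t\cdot2d^2e^{-t^{1/3}/2}<\infty .$$

Let $b\in(0,1]$ be $\mu$ times the smallest nonzero entry of $p$. Call $z\to z'=(y,a)$ an edge if $p(y|z)>0$. Since $\bar x_u\in K_\mu$, we have $P_u(z,z')\ge b$ on every edge and for every $u$. At most $N_{z'}(t)+1$ of the first $t$ transitions enter $z'$. For $t>R$, every edge therefore satisfies

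$$N_{z'}(t)\ge bN_z(t)+M_t(z,z')-1\ge bN_z(t)-2t^{2/3}.$$

Some pair has been visited at least $t/d$ times. By irreducibility, every pair can be reached from it along fewer than $d$ edges. Hence

$$\min_zN_z(t)\ge b^dt/d-2d\,t^{2/3}.$$

Put $\kappa=b^d/(2d)$ and $T_0=\max\{R+1,(2d/\kappa)^3\}$. Then $\hat w(t)\in K_\kappa$ for $t\ge T_0$. Finally,

$$N_z(t)\big(\hat p_t(y|z)-p(y|z)\big)=\sum_aM_t\big(z,(y,a)\big),$$

which gives the last claim with $C=|\mathcal A|/\kappa$. ∎

## D. Exchange analysis

*Proof of Proposition 3.3.* Fix a trajectory with $T_0<\infty$. Implied constants may depend on it.

**Step 1: a feasible comparator.** By Proposition 3.2, $\bar p_t\to p$. A transition from $z$ changes only row $z$ of $\hat p_t$, and by at most $1/N_z(t)=O(1/t)$. Also $\theta_t-\theta_{t+1}=O(1/t)$. Thus $\|\bar p_{t+1}-\bar p_t\|=O(1/t)$.

Let $\mathbf 1$ be the column of ones. The stationary law of an irreducible matrix $P$ is $\mathbf 1^\top(I-P+\mathbf 1\mathbf 1^\top)^{-1}$, a smooth function of $P$. The inverse exists because a left null vector $v$ must satisfy $v\mathbf 1=0$ and then $vP=v$, so $v=0$.

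Let $w_t$ be the stationary law of the positive matrix $P^w_{\bar p_t}$. By (1) and this smoothness,

$$w_t\in\Sigma_{\bar p_t},\qquad w_t\to w,\qquad\|w_{t+1}-w_t\|=O(1/t).$$

Since $\min_zw_z>\mu$, we have $w_t\in D_t$ for all large $t$, so only finitely many rounds are skipped. A round that is not skipped ends with $x_{t+1}\in D_{t+1}$, so only finitely many rounds reanchor.

**Step 2: the cuts.** For large $t$, the values under $\bar p_t$ and $p$ have the same signs, so $\mathrm{Alt}^\le(\bar p_t)=\mathrm{Alt}^\le(p)$. Fix $q\in\mathrm{Alt}^\circ(p)$. Then

$$\langle g_t,x_t\rangle\le\Phi(p;x_t,q)+o(1),\qquad\langle g_t,w_t\rangle\ge F_p(w)-o(1).\tag{5}$$

The first bound follows from (2), because $\mathrm{KL}_z(\bar p_t,q)\to\mathrm{KL}_z(p,q)<\infty$. For the second, write $\langle g_t,w_t\rangle=\Phi(\bar p_t;w_t,q_t)$. Every subsequence of $(q_t)$ has a limit point in $\mathrm{Alt}^\le(p)$, so lower semicontinuity and Lemma 2.3 apply.

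Since $\mu\|g_t\|\le\langle g_t,x_t\rangle$, the first bound shows that $(g_t)$ is bounded. Therefore $G_T=O(T)$. As $A_T\ge T/\sqrt{G_T}$, we obtain $\log T=o(A_T)$.

**Step 3: telescoping.** Let $x\in K_\mu$, and let $y$ maximize $\langle v,\cdot\rangle-\mathrm{KL}(\cdot\|x)$ over a convex set $D\subseteq K_\mu$. First-order optimality gives, for every $x'\in D$,

$$\langle v,x'-y\rangle\le\langle\log(y/x),x'-y\rangle=\mathrm{KL}(x'\|x)-\mathrm{KL}(x'\|y)-\mathrm{KL}(y\|x).$$

Pinsker's inequality gives $\langle v,y-x\rangle\le\mathrm{KL}(y\|x)+\frac12\|v\|^2$. Adding the two bounds yields

$$\langle v,x'-x\rangle\le\mathrm{KL}(x'\|x)-\mathrm{KL}(x'\|y)+\tfrac12\|v\|^2 .$$

For large $t$, apply this to the two updates of round $t$, with $v=\eta_tg_t$ and $v=0$ respectively:

$$\begin{aligned}\eta_t\langle g_t,w_t-x_t\rangle&\le\mathrm{KL}(w_t\|x_t)-\mathrm{KL}(w_t\|y_{t+1})+\tfrac12\eta_t^2\|g_t\|^2,\\ 0&\le\mathrm{KL}(w_{t+1}\|y_{t+1})-\mathrm{KL}(w_{t+1}\|x_{t+1}).\end{aligned}$$

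The two terms containing $y_{t+1}$ cancel up to $O(1/t)$, because $\mathrm{KL}$ is Lipschitz on $K_\mu\times K_\mu$. Moreover, $\eta_t^2\|g_t\|^2=1-G_t/G_{t+1}\le\log(G_{t+1}/G_t)$. Add the two lines and sum over $t$. The early rounds contribute a finite amount, so

$$\sum_{t<T}\eta_t\langle g_t,w_t-x_t\rangle\le O(\log T)=o(A_T).\tag{6}$$

**Step 4: limit points.** Since $\eta_t$ is nonincreasing, summation by parts gives $\sum_{t<T}\eta_t(x_{t+1}-x_t)=O(1)$. There are only finitely many reanchorings, so

$$\bar x_T=\frac1{A_T}\sum_{t<T}\eta_tx_t+o(1).$$

Let $x$ be a limit point of $(\bar x_T)$. By (5), (6) and linearity of $\Phi(p;\cdot,q)$, we have $\Phi(p;x,q)\ge F_p(w)$. As $q\in\mathrm{Alt}^\circ(p)$ was arbitrary, Lemma 2.3 gives $F_p(x)\ge F_p(w)$.

For large $t$ we have $x_t\in\Sigma_{\bar p_t}$, so $x_t$ satisfies the linear equations defining $\Sigma_p$ up to $o(1)$. The same holds for the weighted averages, since $A_T\to\infty$. Hence $x\in\Sigma_p\cap K_\mu$. ∎

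## E. Navigation

*Proof of Proposition 3.4.* Split the rounds into blocks $I_k=\{k^4,\dots,(k+1)^4-1\}$, of lengths $n_k\sim4k^3$. Let $e_z$ be the point mass at $z$, and let $\nu_k=n_k^{-1}\sum_{u\in I_k}e_{Z_u}$ be the visit frequencies in block $k$.

Summing the rows of $M_{(k+1)^4}-M_{k^4}$ and using Proposition 3.2 gives

$$\sum_{u\in I_k}\big(e_{Z_{u+1}}-e_{Z_u}P_u\big)=O(k^{8/3})=o(n_k).$$

Replacing $e_{Z_{u+1}}$ by $e_{Z_u}$ changes the sum by at most $1$ in norm. Therefore

$$\nu_k=\frac1{n_k}\sum_{u\in I_k}e_{Z_u}P_u+o(1).\tag{7}$$

Since $\eta_t$ is nonincreasing, $\|\bar x_{t+1}-\bar x_t\|\le\eta_t/A_{t+1}\le1/(t+1)$. Thus $\bar x_u$ moves by at most $n_k/k^4=o(1)$ within $I_k$.

Let $\nu$ be a limit point of $(\nu_k)$. Choose a subsequence along which $\nu_k\to\nu$ and $\bar x_{k^4}\to x\in W$. Along it, $P_u\to P_p^x$ uniformly over $u\in I_k$, so (7) gives $\nu=\nu P_p^x$. By (1), also $x=xP_p^x$. The matrix $P_p^x$ is irreducible, so $\nu=x\in W$. This proves that $\operatorname{dist}(\nu_k,W)\to0$.

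The allocation $\hat w(k^4)$ is the average of $\nu_0,\dots,\nu_{k-1}$ with weights $n_i/k^4$, and $\operatorname{dist}(\cdot,W)$ is convex. For $t\in I_k$ we conclude that

$$\operatorname{dist}(\hat w(t),W)\le\frac{n_k}{k^4}+\sum_{i<k}\frac{n_i}{k^4}\operatorname{dist}(\nu_i,W)\longrightarrow0.\qquad∎$$

## F. Stopping by compactness

*Proof of Proposition 3.5.* The function $\Phi(p;\cdot,\cdot)$ is lower semicontinuous on the compact set $W\times\mathrm{Alt}^\le(p)$. It does not vanish there, because the allocations in $W$ are positive and $p\notin\mathrm{Alt}^\le(p)$. Its minimum is therefore positive, and it equals $f$ by Lemma 2.3.

Fix $\sigma\in(1/\lambda,f)$. For $\varepsilon>0$, let $B_\varepsilon$ be the set of triples $(p',w',q)\in\mathcal P\times\Delta(\mathcal Z)\times\mathcal P$ with

$$\|p'-p\|\le\varepsilon,\qquad\operatorname{dist}(w',W)\le\varepsilon,\qquad\Phi(p';w',q)\le\sigma,\qquad h(p',q)\le2\varepsilon .$$

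These sets are compact and decrease as $\varepsilon\downarrow0$. A point common to all of them would have $p'=p$, $w'\in W$, $q\in\mathrm{Alt}^\le(p)$ and $\Phi(p;w',q)<f$, which is impossible. Hence some $B_\varepsilon$ is empty. Decrease $\varepsilon$ so that every allocation within $\varepsilon$ of $W$ is positive.

Choose $t_1$ such that, for all $t\ge t_1$,

$$\xi_t^{\rm stop}\le\varepsilon,\qquad\frac1\lambda+\frac{md\log(e(1+t))}{t}\le\sigma .$$

In a round satisfying the conditions of the proposition, $\beta(t,\delta)/t\le\sigma$. Since $B_\varepsilon$ is empty, every $q\in\mathcal Q_t$ has $h(\hat p_t,q)>2\varepsilon$. Thus $u_t\ge2\varepsilon>\xi_t^{\rm stop}$, and the test passes by (3). ∎

## G. Proof of Theorem 3.6

### G.1. Correctness

Let $p\in\mathcal P_{\rm test}$ be arbitrary. Let $N_{zy}(t)$ count the transitions from $z$ to state $y$ among the first $t$. The process

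$$E_t=\prod_{u<t}\frac{N_{Z_u,s_{u+1}}(u)+1}{(N_{Z_u}(u)+m+1)\;p(s_{u+1}|Z_u)}$$

is a nonnegative supermartingale with $E_0=1$, because $\sum_y(N_{zy}(u)+1)=N_z(u)+m+1$. Write $n=N_z(t)$ and $n_y=N_{zy}(t)$. The factors with $Z_u=z$ have product

$$\binom{n+m}{m}^{-1}\frac{\prod_yn_y!}{n!\,\prod_yp(y|z)^{n_y}}\ \ge\ \big(e(1+n/m)\big)^{-m}\,e^{\,n\,\mathrm{KL}_z(\hat p_t,p)}.$$

This is immediate for $n=0$. Otherwise it follows from $\binom{n+m}m\le(e(1+n/m))^m$ and from $\frac{n!}{\prod_yn_y!}\prod_y(n_y/n)^{n_y}\le1$, whose left side is a multinomial probability. Multiplying over $z$ gives

$$\log(\delta E_t)\ge t\,\Phi(\hat p_t;\hat w(t),p)-\beta(t,\delta).$$

By Ville's inequality, with probability at least $1-\delta$ we have $p\in\mathcal Q_t$ for all $t\ge1$. On this event, if the test passes in round $t$, then (3) gives $h(\hat p_t,p)\ge u_t>0$. All the reported signs are then correct.

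### G.2. An integrable bound

Write $\ell=\log(1/\delta)$. Apply Proposition 3.5 with $W=K_\kappa$ and some $\lambda_0>1/\inf_{K_\kappa}F_p$. By Proposition 3.2, its conditions hold for all $t\ge\max\{\lambda_0\ell,\,T_0,\,t_1,\,(C/\varepsilon)^3\}$. Hence there is a deterministic $t_2$ such that

$$\tau_\delta\le\lambda_0\ell+T_0+t_2\qquad\text{for all }\delta\in(0,1).$$

In particular, $\mathbb E_p[\tau_\delta]<\infty$. For $\delta\le1/e$, the ratio $\tau_\delta/\ell$ is at most the integrable variable $\lambda_0+T_0+t_2$.

### G.3. The sharp constant

Let $w^\star$ maximize $F_p$ over $\Sigma_p$. Fix $\vartheta\in(\mu/\underline\alpha_p,1)$ and put $w=(1-\vartheta)w^\star+\vartheta\alpha_p$. Then $w\in\Sigma_p$ and $\min_zw_z>\mu$. Since $F_p$ is concave and nonnegative,

$$\inf_{W_w}F_p=F_p(w)\ge(1-\vartheta)/T^\star(p).$$

By Propositions 3.2–3.4, almost surely $\hat p_t\to p$ and $\operatorname{dist}(\hat w(t),W_w)\to0$. Apply Proposition 3.5 with $W=W_w$ and any $\lambda>T^\star(p)/(1-\vartheta)$. Its two distance conditions hold from some almost surely finite round onward, and that round does not depend on $\delta$. Therefore $\limsup_{\delta\downarrow0}\tau_\delta/\ell\le\lambda$ almost surely.

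The bound of Section G.2 justifies the reverse Fatou inequality along any sequence $\delta\downarrow0$. Thus

$$\limsup_{\delta\downarrow0}\frac{\mathbb E_p[\tau_\delta]}{\log(1/\delta)}\le\lambda .$$

Let $\lambda\downarrow T^\star(p)/(1-\vartheta)$ and then $\vartheta\downarrow\mu/\underline\alpha_p$. The right side tends to

$$\frac{T^\star(p)}{1-\mu/\underline\alpha_p}=(1+c(\mu,p))\,T^\star(p).\qquad∎$$
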